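# A Product Law for Double-Layered Networks That Solve Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double-layered framework of Wang, Mou and Anderson, one layer of a network enforces consensus, the other enforces conservation, and an agent may know only one entry of a linear equation. This paper asks how the imperfections of the two layers combine. For fixed, strongly connected, weight-balanced graphs, let $\lambda_1,\lambda_2$ be the connectivities of the layers (capped at 1), and let $\theta_1,\theta_2$ be their phases, which measure directedness. We show that connectivities multiply and phases add. First, the original two-state update converges whenever $\theta_1+\theta_2\le\pi/2$, at a rate of at least $\lambda_1\lambda_2\cos(\theta_1+\theta_2)$ times a constant determined by the partitioned matrix. Second, and mainly, these limits bind every finite-order, linear time-invariant protocol run by identical agents with network-independent coefficients. No such protocol works for all networks within phase bounds whose sum exceeds $\pi/2$. If it tolerates any positive phase bound in either layer, then its rate is $O(\lambda_1\lambda_2)$ for some fixed matrix and some weighted bidirectional networks with $\lambda_1,\lambda_2\to0$. Third, this tolerance hypothesis is needed: on bidirectional networks, an untuned three-state update has rate at least of order $\min\{\lambda_1,\lambda_2\}$.

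## 1 Introduction

Distributed solvers for a linear equation $Ax=b$ usually give each agent complete rows of $A$ and drive the agents to a consensus [2, 3]. Wang, Mou and Anderson [1] removed the need for complete rows by using two layers of communication, one for *consensus* and one for *conservation*. Their update needs as few as two scalar states per agent, has no gain to tune, and converges on all connected bidirectional graphs. The framework has since been extended to least squares [4, 5]. For a closely related flow on one balanced directed graph, Srivastava and Cortés [6] proved convergence when a gain exceeds a threshold that depends on the graph and the data.

Two layers raise a question that does not arise with one. If both are weakly connected, or both are somewhat directed, is the network as good as its worse layer, or do the defects compound? And if they compound for one algorithm, can another avoid this?

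We measure directedness by the phase of a Laplacian, following [7, 8]. Our sufficient condition is of the small-phase type developed there. Small complex Laplacian eigenvalues are known to destabilize higher-order consensus laws [9], but in those laws the characteristic polynomial has a prescribed form. Lower bounds for decentralized optimization with affine constraints [10] count the rounds of methods that may be tuned to the network. To our knowledge, no earlier result constrains how the two layers must interact in an arbitrary untuned linear solver.

This paper gives three results for fixed, strongly connected, balanced graphs. First, the update of [1] converges whenever the two phases sum to at most a right angle, and we bound its rate below in terms of the product of the connectivities. Second, we consider all finite-order, linear time-invariant protocols with identical agents and network-independent coefficients. None of them works throughout a larger range of phases. Any of them that tolerates some positive phase is, in the worst case, as slow as the product, even on bidirectional networks. These statements allow any number of states and communication hops, and assume only that the estimates converge. Third, on bidirectional networks one extra state improves the product to the minimum. An untuned linear protocol can therefore be as fast as its worse layer, or tolerate directedness, but it cannot do both.

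Section 2 formulates the problem. Sections 3, 4 and 5 give the three results, Section 6 concludes, and Section 7 proves the lemmas.

*Notation:* $M'$ is the conjugate transpose of $M$, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones. We write $\operatorname{col}$ and $\operatorname{diag}$ for column stacks and block diagonal matrices, and $\otimes$ for the Kronecker product. The sector $\{re^{\mathrm i\phi}:r\ge0,\ |\phi|\le\theta\}$ is denoted by $\Sigma(\theta)$.

## 2 Problem formulation

A network consists of clusters joined by a graph $\mathbb G$, and the agents of cluster $i$ are joined by a graph $\mathbb G_i$. All graphs are fixed, weighted, strongly connected and balanced, and have at least two nodes. Thus each Laplacian $L$ has nonpositive off-diagonal entries, $L\mathbf 1=0$ and $\mathbf 1'L=0$.

The **connectivity** of a graph is the minimum of $\operatorname{Re}y'Ly$ over unit vectors $y\perp\mathbf 1$. Its **phase** is the least $\theta$ such that $y'Ly\in\Sigma(\theta)$ for all complex $y$. The connectivity is positive. The phase is less than $\pi/2$, and is zero exactly when $L$ is symmetric, in which case we call the graph *bidirectional*.

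Agent $j$ of cluster $i$ knows a block $A_{ij}$ of $A\in\mathbb R^{m\times n}$ and a vector $b_{ij}$. Put $\hat A=\operatorname{diag}\{A_{ij}\}$ and $\hat b=\operatorname{col}\{b_{ij}\}$. There are two arrangements in [1].

- Cluster $i$ holds $m_i$ rows of $A$, and its vectors $b_{ij}$ are arbitrary shares that sum to the corresponding part of $b$. Put $\hat K=L_{\mathbb G}\otimes I_n$ and $\hat L=\operatorname{diag}\{L_{\mathbb G_i}\otimes I_{m_i}\}$.
- Cluster $i$ holds $n_i$ columns of $A$, and the clusters hold arbitrary shares that sum to $b$. Put $\hat K=\operatorname{diag}\{L_{\mathbb G_i}\otimes I_{n_i}\}$ and $\hat L=L_{\mathbb G}\otimes I_m$.

In both, the stack $x$ of the agents' estimates *forms a solution* of $Ax=b$ when

$$\textbf{Consensus: }\ \hat Kx=0,\qquad \textbf{Conservation: }\ \hat Ax-\hat b\in\operatorname{image}\hat L. \tag{1}$$

Let $\theta_1$ be the largest phase in the consensus layer, and let $\lambda_1$ be the smallest connectivity in that layer, capped at 1. Define $\theta_2,\lambda_2$ in the same way for the conservation layer.

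The kernel and image of $\hat K$ are orthogonal complements and do not depend on the graphs. The same holds for $\hat L$. Write $x^\perp$ and $z^\perp$ for the orthogonal projections on $\operatorname{image}\hat K$ and $\operatorname{image}\hat L$, respectively. Then

$$\operatorname{Re}x'\hat Kx\ge\lambda_1|x^\perp|^2,\qquad \operatorname{Re}z'\hat Lz\ge\lambda_2|z^\perp|^2. \tag{2}$$

Let $\sigma$ be the least nonzero singular value of the map $(x,w)\mapsto(x^\perp,\hat Ax-w)$, where $w\in\operatorname{image}\hat L$. It depends only on the partitioned matrix $A$. Every such $(x,w)$ splits as $(x_0,w_0)+(\tilde x,\tilde w)$, with $w_0,\tilde w\in\operatorname{image}\hat L$ and

$$\hat Kx_0=0,\quad \hat Ax_0=w_0,\quad \delta^2:=|\tilde x|^2+|\tilde w|^2\le\sigma^{-2}\big(|x^\perp|^2+|\hat Ax-w|^2\big). \tag{3}$$

The **rate** of a convergent trajectory is $\liminf_{t\to\infty}-t^{-1}\log|x(t)-x(\infty)|$. The **problem** is to find which phases an algorithm can tolerate without being tuned to the network, and how its rate scales with $\lambda_1,\lambda_2$ for fixed $A$.

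## 3 Phases Add and Connectivities Multiply

### 3.1 The Update

In either arrangement, the update of [1] is

$$\dot x=-\hat A'(\hat Ax-\hat b-\hat Lz)-\hat Kx,\qquad \dot z=\hat Ax-\hat b-\hat Lz. \tag{4}$$

Its system matrix is

$$Q=\begin{bmatrix}-\hat A'\hat A-\hat K&\hat A'\hat L\\ \hat A&-\hat L\end{bmatrix}.$$

### 3.2 Main result

For bidirectional graphs, [1, Lemma 1] shows that $Q$ has a real spectrum. The following extension is proved in the Appendix, as are all later lemmas.

**Lemma 1.** *Suppose $\theta_1+\theta_2\le\pi/2$. Every nonzero eigenvalue $s$ of $Q$ satisfies*

$$\operatorname{Re}s<0,\qquad -s\in\Sigma(\theta_1+\theta_2),\qquad |s|\ge\sigma^2\lambda_1\lambda_2.$$

*The eigenvalue $0$ is non-defective.*

**Theorem 1.** *Suppose $Ax=b$ is solvable and $\theta_1+\theta_2\le\pi/2$. Under (4), from any initial state, $x(t)$ converges exponentially to a vector satisfying (1). The rate is at least $\sigma^2\lambda_1\lambda_2\cos(\theta_1+\theta_2)$.*

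**Proof of Theorem 1:** The equilibria of (4) are the pairs with $\hat Kx=0$ and $\hat Ax-\hat b=\hat Lz$. One exists because the equation is solvable. The deviation from it obeys $\dot e=Qe$. By Lemma 1, this deviation converges exponentially, at the stated rate, to an element of $\ker Q$. The state therefore converges to an equilibrium. ∎

In particular, if one layer is bidirectional, the other may consist of any strongly connected balanced graphs.

### 3.3 Example

Let each agent hold one entry, and let the layers be unit-weight directed cycles of lengths $m$ and $n$. Their phases are $\pi/2-\pi/m$ and $\pi/2-\pi/n$. Theorem 1 gives convergence for every solvable equation if

$$1/m+1/n\ge1/2.$$

This condition is also necessary. For $A=a\mathbf 1\mathbf 1'$, each pair $\mu,\nu$ of eigenvalues of the two cycles contributes to $Q$ the roots of

$$s^2+(a^2+\mu+\nu)s+\mu\nu. \tag{5}$$

As $a\to\infty$, one root is asymptotic to $-\mu\nu/a^2$. If the phases sum to more than $\pi/2$, this number has positive real part for some $\mu,\nu$.

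## 4 The Product Law for All Linear Protocols

We now show that a mixed term, like $\mu\nu$ in (5), is forced by the task.

### 4.1 The Protocols

Let each agent hold one entry of $A$, in either arrangement. A **protocol** with $d$ states per agent is a system

$$\dot\xi=F\xi,\qquad \xi(0)=G\hat b,\qquad x=H\xi. \tag{6}$$

Here $F,G,H$ are $d\times d$, $d\times1$ and $1\times d$ block matrices. Each block is a fixed real polynomial in the noncommuting matrices $\hat K,\hat L,\hat A$.

Each agent may thus store any finite number of states, and the two layers may be used any finite number of times and in any order. One state may hold $b_{ij}$, so constant inputs are included. For example, (4) started from zero is a protocol. We will use only entries 0 and 1, so gains that depend arbitrarily on an agent's own entry are also included. Agent labels, network-dependent gains, and nonlinear or time-varying rules are excluded.

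Let $\Theta_1,\Theta_2\in[0,\pi/2)$. A protocol is **valid for $(\Theta_1,\Theta_2)$** if $x(t)$ converges to a vector satisfying (1) whenever

- $Ax=b$ is solvable and all entries of $A$ are 0 or 1;
- $\theta_1\le\Theta_1$, $\theta_2\le\Theta_2$, and all weighted degrees are at most 1.

Nothing is required of the internal state $\xi$.

### 4.2 Main result

We need three lemmas. The first counts the poles of a protocol at the origin, the second builds networks, and the third turns a pole count into a mixed term. We work in the first arrangement and return to the second at the end.

Fix a protocol. A *pair of size $N$* is a pair $X=(K,L)$ of real or complex $2N\times2N$ matrices, each equal to its transpose. It comes with a fixed real orthogonal projection $D$ of rank $N$, by default $D_N=\operatorname{diag}\{I_N,0\}$. Substituting $K,L,D$ for $\hat K,\hat L,\hat A$ gives the transfer matrix

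$$T_X(s)=H(sI-F)^{-1}G.$$

Its *pole polynomial* is the characteristic polynomial of a minimal realization. This polynomial is unchanged by a real orthogonal change of basis in $(K,L,D)$. Call $X$ *regular* if the degree of its pole polynomial is maximal among pairs of size $N$.

**Lemma 2.** *The non-regular pairs of size $N$ lie in the zero set of a nonzero polynomial. There is a monic polynomial $p_X(s)$, with coefficients polynomial in $X$, that equals the pole polynomial for every regular $X$. The product $p_X(s)T_X(s)$ is polynomial in $(s,X)$.*

*Let $\zeta_N$ be the least multiplicity of the root $0$ of $p_X$ over real pairs of size $N$. Write its multiplicity at $X$ as $\zeta_N+e(X)$. If $N$ is a sufficiently large power of two, then*

$$e(X\oplus Y)=e(X)+e(Y)$$

*for all real pairs $X,Y$ of size $N$.*

We call $e(X)$ the *excess*. The condition $e(X)\le k$ says that certain polynomials in $X$ do not all vanish. If it holds at one point of an affine family of pairs, it therefore holds on a dense open subset of that family.

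For $0<\rho<1$ and small $\tau$, define

$$q(\rho)=\operatorname{col}\Big\{\sqrt{\tfrac{\rho}{N}}\,\mathbf 1_N,\ \sqrt{\tfrac{1-\rho}{N}}\,\mathbf 1_N\Big\},\qquad v_\tau=\tfrac1{\sqrt2}\operatorname{col}\{q(\rho+\tau),q(\rho-\tau)\},\qquad u_\tau=Uv_\tau,$$

where $U=\operatorname{diag}\{I_{2N},-I_{2N}\}$. On $\mathbb R^{4N}$ we take $D=\operatorname{diag}\{D_N,D_N\}$. The vectors $u_\tau,v_\tau$ are orthonormal, and

$$v_\tau'Du_\tau=\tau. \tag{7}$$

Let $\mathcal X_\tau$ be the linear space of triples $(K,L,L_1)$ of real symmetric $4N\times4N$ matrices such that

$$Ku_\tau=0,\qquad Lv_\tau=0,\qquad Kv_\tau=\kappa v_\tau\ \text{ for some }\kappa.$$

Call such a triple *positive* if $0<\kappa<\frac12$, the matrix $L_1$ is positive definite, and all entries of $U(\kappa I-K)U$, $\frac12I-L$ and $L_1$ are positive. The positive triples form an open subset of $\mathcal X_\tau$. This subset contains $\big(\frac14(I-u_\tau u_\tau'),\frac12(I-v_\tau v_\tau'),I+v_\tau v_\tau'\big)$.

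A network with matrix $A$ *contains* the pair $(K,L)$ if some matrix $J$ satisfies

$$J'J=I,\qquad \hat KJ=JK,\qquad \hat LJ=JL,\qquad \hat AJ=JD.$$

For $\hat b=Jy$, the estimates then have Laplace transform $JT_{(K,L)}(s)y$. Complex data are treated through their real and imaginary parts.

**Lemma 3.** *Let $\rho,\tau$ be rational and let $(K,L,L_1)\in\mathcal X_\tau$ be positive. Then $K$ and $L$ are positive semi-definite, with kernels spanned by $u_\tau$ and $v_\tau$, respectively. The following networks exist, all with 0/1 matrices and weighted degrees at most 1.*

*(a) A bidirectional network contains $(K,L)$, with $J$ real.*

*(b) For all sufficiently small nonzero $\mu\in\Sigma(\Theta_1)$ and $\nu\in\Sigma(\Theta_2)$, there are regular pairs arbitrarily close to $(K+\mu I,L+\nu L_1)$ that are contained in networks with $\theta_1\le|\arg\mu|$ and $\theta_2\le|\arg\nu|$. All these networks have the same matrix $A$. When $\mu,\nu>0$, they can be chosen so that $\lambda_1/\mu$ and $\lambda_2/\nu$ lie between fixed positive constants.*

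**Lemma 4.** *Let $P(s,\mu,\nu)$ be a polynomial, and let $e_1,e_2\ge0$ be integers such that*

$$s\nmid P,\qquad s^{e_1}\mid P(s,0,\nu),\qquad s^{e_2}\mid P(s,\mu,0),\qquad s^{e_1+e_2}\nmid P(s,0,0). \tag{8}$$

*Then there are integers $k,k_1,k_2\ge1$, reals $\alpha,\beta>0$ with $k_1\alpha+k_2\beta=k$, and a complex number $\gamma\ne0$ with the following property. Whenever*

$$s_0^k=\gamma\mu_0^{k_1}\nu_0^{k_2}\ne0, \tag{9}$$

*the polynomial $P(\,\cdot\,,\epsilon^\alpha\mu_0,\epsilon^\beta\nu_0)$ has a root $\epsilon(s_0+o(1))$ as $\epsilon\downarrow0$.*

**Theorem 2.** *In either arrangement, suppose a protocol (6) is valid for $(\Theta_1,\Theta_2)\ne(0,0)$. Then:*

*(i) $\Theta_1+\Theta_2\le\pi/2$.*

*(ii) There are a 0/1 matrix $A$, a constant $C$, and a sequence of bidirectional networks for $A$, with weighted degrees at most 1 and $\lambda_1,\lambda_2\to0$, such that on each network some solvable data $\hat b$ give a rate of at most $C\lambda_1\lambda_2$.*

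By Theorems 1 and 2, a valid protocol exists if and only if $\Theta_1+\Theta_2\le\pi/2$. Whenever one exists, (4) is one. On bidirectional networks, (4) also matches the bound in (ii) up to a constant.

**Proof of Theorem 2:** The idea is that a kernel vector in either layer creates poles at the origin, and the two counts add when the vectors do not interact. Solving the equation forces at least one of these poles to leave the origin when they do interact.

*Step 1: choice of $N$ and $\rho$.* Among real pairs of size $N$, let $e_1(N)$ be the least excess when $K$ is singular. Let $e_2(N)$ be the least excess when $\ker L$ contains an eigenvector of $K$. Adding a direct summand of excess zero shows that $e_j(2N)\le e_j(N)$ for large powers of two. These are nonnegative integers, so we can fix such an $N$ with

$$e_j(2N)=e_j(N)=:e_j,\qquad j=1,2. \tag{10}$$

Take minimizers $X^1,X^2$ of size $N$, and a real pair $X^0$ of size $N$ and excess zero. Mark a real unit vector in each: a kernel vector of $K$ in $X^1$, an eigenvector of $K$ lying in $\ker L$ in $X^2$, and any eigenvector of $K$ in $X^0$. Let $\mu_*$ be the eigenvalue of the last one.

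An orthogonal change of basis commuting with $D_N$ puts each marked vector in the plane spanned by $\operatorname{col}\{\mathbf 1_N,0\}$ and $\operatorname{col}\{0,\mathbf 1_N\}$. Now conjugate each pair by a rotation of this plane, keeping $D_N$ fixed. The coefficients of $p_X$ are trigonometric polynomials in the angle, so each excess stays minimal except at finitely many angles. We may therefore assume that all three marked vectors equal $q(\rho)$ for one rational $\rho\in(0,1)$.

*Step 2: a family of pairs.* The subspaces $\{\operatorname{col}\{y,-y\}\}$ and $\{\operatorname{col}\{y,y\}\}$ of $\mathbb R^{4N}$ are orthogonal, $D$-invariant copies of $\mathbb R^{2N}$. In them, $u_0$ and $v_0$ respectively correspond to $q(\rho)$. Form direct sums along this splitting, and consider on $\mathcal X_0$ the conditions

$$e(K,L)\le e_1+e_2,\qquad e(K+\mu_*I,\ L+L_1)=0. \tag{11}$$

The first holds for $(K,L)=X^1\oplus X^2$. The second holds for $L=0$ and $(K+\mu_*I,L_1)=X^0\oplus X^0$. Each therefore holds on a dense open subset of $\mathcal X_0$, and some positive triple satisfies both.

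Choose orthogonal matrices $O_\tau$, continuous in $\tau$, with $O_0=I$, $O_\tau u_0=u_\tau$ and $O_\tau v_0=v_\tau$. Put

$$X_\tau=(K_\tau,L_\tau)=(O_\tau KO_\tau',\ O_\tau LO_\tau').$$

For small $\tau$, the triple $(K_\tau,L_\tau,L_1)\in\mathcal X_\tau$ is positive and satisfies (11).

*Step 3: a pole leaves the origin.* Let $\tau\ne0$ be small and rational. Run the protocol on the network of Lemma 3(a) with $\hat b=Jv_\tau$. By (7), the vector $Du_\tau/\tau-v_\tau$ is orthogonal to $v_\tau$, so it lies in $\operatorname{image}L_\tau$. Hence $Ju_\tau/\tau$ satisfies (1), and the equation is solvable.

By validity, the estimates converge to some $Jy$ satisfying (1). Consensus makes $y$ a multiple of $u_\tau$. Conservation, tested against $Jv_\tau\in\ker\hat L$, gives $v_\tau'Dy=1$. Thus $y=u_\tau/\tau$, and the final value theorem gives

$$\operatorname*{Res}_{s=0}\ T_{X_\tau}(s)v_\tau=u_\tau/\tau. \tag{12}$$

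Suppose $e(X_\tau)\ge e(X_0)$ along a sequence of such $\tau\to0$. Take a closed disc about $0$ that contains no nonzero root of $p_{X_0}$. For small $\tau$ in the sequence, $p_{X_\tau}$ has the same number of roots in the disc as $p_{X_0}$, so all of them are at $0$. The residue in (12) is then a contour integral over the boundary circle. It stays bounded as $\tau\to0$, because $p_XT_X$ is polynomial and $p_{X_0}$ has no root on the circle. This contradicts (12).

We can therefore fix a small rational $\tau$ with

$$e(X_\tau)<e(X_0)\le e_1+e_2. \tag{13}$$

*Step 4: a mixed term.* Define the polynomial

$$P(s,\mu,\nu)=s^{-\zeta_{2N}}\,p_{(K_\tau+\mu I,\ L_\tau+\nu L_1)}(s).$$

We check (8). The first condition follows from the second part of (11), and the last follows from (13). For real $\nu$, the pair $(K_\tau,L_\tau+\nu L_1)$ has a singular first member. For real $\mu$, the vector $v_\tau\in\ker L_\tau$ is an eigenvector of $K_\tau+\mu I$. The two middle conditions thus follow from (10), and Lemma 4 applies.

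*Step 5: conclusion.* Let $\mu\in\Sigma(\Theta_1)$ and $\nu\in\Sigma(\Theta_2)$ be small and nonzero. Both $K_\tau+\mu I$ and $L_\tau+\nu L_1$ have positive definite Hermitian parts. So both members of a sufficiently close regular pair $X$ from Lemma 3(b) are invertible. In a network containing $X$, every $\hat b=Jy$ then lies in $\operatorname{image}\hat L$, and the equation is solvable. Validity implies that $T_X$ has no pole with positive real part. Since $X$ is regular, $p_X$ has no such root. By continuity, neither has $P(\cdot,\mu,\nu)$.

It follows that every solution $s_0$ of (9), with $\mu_0\in\Sigma(\Theta_1)$ and $\nu_0\in\Sigma(\Theta_2)$, has $\operatorname{Re}s_0\le0$. As $\mu_0,\nu_0$ vary, the argument of $\gamma\mu_0^{k_1}\nu_0^{k_2}$ sweeps an interval of length $2(k_1\Theta_1+k_2\Theta_2)>0$. If $k\ge2$, the $k$ solutions of (9) sum to zero, so all of them must be imaginary. This cannot hold throughout the interval. Hence $k=1$, and the interval has length at most $\pi$. Since $k_1,k_2\ge1$, (i) follows.

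Now take $\mu=\epsilon^\alpha$ and $\nu=\epsilon^\beta$. Then $P$ has a root $\epsilon(\gamma+o(1))$, where $\epsilon=\mu^{k_1}\nu^{k_2}\le\mu\nu$. A sufficiently close regular pair has a pole $s$ with $0<|s|\le2|\gamma|\mu\nu$, and the network of Lemma 3(b) containing it is bidirectional. For some $y$, the real or imaginary part of $Jy$ gives solvable data whose estimates have a Laplace transform with a pole at $s$. Their rate is at most $|s|$. As $\lambda_1$ and $\lambda_2$ are comparable to $\mu$ and $\nu$, (ii) follows.

In the second arrangement, let the first member of each pair still represent the cluster layer, which is now the conservation layer. Use the same networks, with each cluster holding a column, and exchange the indices of the two layers. In Step 3, take $\hat b=Ju_\tau$, whose limit is $Jv_\tau/\tau$. Nothing else changes. ∎

The restriction to untuned protocols is essential for (ii). Suppose the agents know $\lambda=\min\{\lambda_1,\lambda_2\}$ and multiply their data by $\sqrt\lambda$. After rescaling $z$ and time, (4) becomes the same update with Laplacians $\hat K/\lambda$ and $\hat L/\lambda$. Theorem 1 then gives a rate of at least $\sigma^2\lambda$ on bidirectional networks.

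## 5 A Faster Update for Bidirectional Networks

### 5.1 The Update

Theorem 2 leaves out $(\Theta_1,\Theta_2)=(0,0)$, and its conclusion (ii) is false there. Consider

$$\dot x=-\hat A'r-\hat Kx-y,\qquad \dot y=\hat Kx,\qquad \dot w=\hat Lr,\qquad r=\hat Ax-\hat b-w, \tag{14}$$

with $y(0)=0$ and $w(0)=0$. Blocks of any size are again allowed. Each agent has three states. As in (4), it sends one vector through each layer, here its parts of $x$ and of $r$.

The update combines the integral feedback of [13] with the residual tracking used in [4, 6], and is close to the three-state update of [4]. Our contribution is the bound on its rate.

### 5.2 Main result

The subspace $\mathcal V=\{(x,y,w):y\in\operatorname{image}\hat K,\ w\in\operatorname{image}\hat L\}$ is invariant under (14). Let $\tilde Q$ be the system matrix of (14) restricted to $\mathcal V$.

**Lemma 5.** *Suppose all graphs are bidirectional. There is a constant $c_A>0$, depending only on the partitioned matrix $A$, such that every nonzero eigenvalue $s$ of $\tilde Q$ satisfies $\operatorname{Re}s\le-c_A\min\{\lambda_1,\lambda_2\}$. The eigenvalue $0$, if present, is non-defective, and its eigenvectors satisfy $\hat Kx=0$ and $\hat Ax=w$.*

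**Theorem 3.** *Suppose $Ax=b$ is solvable and all graphs are bidirectional. Under (14), from any $x(0)$, the estimates converge to a vector satisfying (1) at a rate of at least $c_A\min\{\lambda_1,\lambda_2\}$. However, (14) with $x(0)=0$ is not valid for any $(\Theta_1,\Theta_2)\ne(0,0)$, and neither is any other protocol with such a rate bound.*

**Proof of Theorem 3:** If $x^*$ satisfies (1), then $(x^*,0,\hat Ax^*-\hat b)$ is an equilibrium in $\mathcal V$. By Lemma 5, the deviation from it converges at the stated rate to an element of $\ker\tilde Q$. Adding this element preserves (1).

For the last statement, note that $\min\{\lambda_1,\lambda_2\}/(\lambda_1\lambda_2)\to\infty$ as $\lambda_1,\lambda_2\to0$. The rate bound is therefore incompatible with Theorem 2(ii). ∎

### 5.3 Example

Take $A=\mathbf 1\mathbf 1'$, with the same graph in every cluster. The analogue of (5) for (14) is

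$$(s^2+\mu s+\mu)(s+\nu)+s^2.$$

For $\mu=\nu=\epsilon\to0$, its small roots are asymptotic to $\epsilon e^{\pm2\pi\mathrm i/3}$. The small root of (5) is asymptotic to $-\epsilon^2$.

## 6 Conclusion

For untuned, finite-order, linear time-invariant protocols with identical agents, the two layers share a phase budget of exactly $\pi/2$. Tolerating any positive phase forces a worst-case rate of order $\lambda_1\lambda_2$ or less. The two-state update of [1] attains both limits, and giving up all tolerance allows the rate $\min\{\lambda_1,\lambda_2\}$.

The networks in Theorem 2 depend on the protocol. They are large, use weak links, and carry matrices with repeated rows and columns. We leave open whether the same limits hold for unit weights or for nonsingular matrices alone.

## 7 Appendix

**Proof of Lemma 1:** Let $\operatorname{col}\{x,z\}$ be an eigenvector for $s\ne0$, and put $w=\hat Lz$. Then

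$$sz=\hat Ax-w,\qquad s(x+\hat A'z)=-\hat Kx. \tag{15}$$

Premultiplying the second equation by $x'$ and using the first gives

$$-s\beta=\alpha,\qquad \alpha=x'\hat Kx+|sz|^2\in\Sigma(\theta_1),\qquad \beta=|x|^2+w'z\in\Sigma(\theta_2).$$

If one of $\alpha,\beta$ vanished, both would, and real parts would give $x=0$ and $z=0$. Hence $-s=\alpha/\beta\in\Sigma(\theta_1+\theta_2)$. If $\theta_1+\theta_2=\pi/2$, both phases are positive. Then $\alpha$ is interior to its sector when $z\ne0$, and $\beta$ is interior to its sector when $x\ne0$. So $\operatorname{Re}s<0$ in every case.

Split $(x,w)$ as in (3). Premultiplying the second equation of (15) by $x_0'$ gives $x_0'x+w_0'z=0$. Thus $\beta=\tilde x'x+\tilde w'z^\perp$. By (2) and (3),

$$|\beta|^2\le\delta^2(|x|^2+|z^\perp|^2)\le\delta^2|\beta|/\lambda_2,\qquad |\alpha|\ge\lambda_1(|x^\perp|^2+|\hat Ax-w|^2)\ge\lambda_1\sigma^2\delta^2.$$

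It follows that $|s|\ge\sigma^2\lambda_1\lambda_2$.

Finally, suppose $\operatorname{col}\{x,z\}=Q\operatorname{col}\{x_1,z_1\}$ lies in $\ker Q$. Then

$$\hat Kx=0,\qquad \hat Ax=\hat Lz,\qquad z=\hat Ax_1-\hat Lz_1,\qquad x=-\hat A'z-\hat Kx_1.$$

Premultiplying the last equation by $x'$ gives $|x|^2+(\hat Lz)'z=0$, so $x=0$ and $z^\perp=0$. Premultiplying it by $x_1'$ then gives $|z|^2+x_1'\hat Kx_1=0$, so $z=0$. Hence $0$ is non-defective. ∎

**Proof of Lemma 2:** Let $\mathcal H_k=[HF^{i+j+k}G]_{0\le i,j<2Nd}$. If $F_m$ is the state matrix of a minimal realization, then $\mathcal H_k=\mathcal OF_m^k\mathcal C$, where the observability matrix $\mathcal O$ is injective and the controllability matrix $\mathcal C$ is surjective. So the pole polynomial has degree $\operatorname{rank}\mathcal H_0$, and it has $\operatorname{rank}\mathcal H_{2Nd}$ nonzero roots. In particular, regularity is the non-vanishing of some minor of $\mathcal H_0$ of the maximal order.

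Where such a minor, with index sets $\mathcal I,\mathcal J$, is nonzero, $F_m$ is similar to $(\mathcal H_0)_{\mathcal I\mathcal J}^{-1}(\mathcal H_1)_{\mathcal I\mathcal J}$. On regular pairs, the coefficients of the pole polynomial are therefore rational functions of $X$. They are bounded on bounded sets of complex pairs, because the roots are eigenvalues of $F$. Hence they are polynomials, which defines $p_X$. In the expansion of $p_XT_X$ at $s=\infty$, all coefficients are polynomial in $X$. Those of negative powers vanish for regular $X$, and hence identically.

Let $R(N)$ be the maximal degree over real pairs of size $N$. It equals the maximum over complex pairs. Let $\bar R(N)$ be the maximum when $K,L$ are arbitrary complex $2N\times2N$ matrices.

We use Amitsur's theorem: the algebra generated by generic $N\times N$ matrices lies in a division algebra of $N\times N$ matrices of rational functions [11, Theorem 2.5]. By Gaussian elimination in that algebra, as in [11, Section 2.3], any block matrix of polynomials in generic $N\times N$ matrices has rank divisible by $N$. Splitting $K$ and $L$ into $N\times N$ blocks shows that $\bar R(N)/N$ is an integer. It is at most $2d$, and direct sums give $\bar R(2N)\ge2\bar R(N)$. So $\bar R(N)/N$ is eventually constant along powers of two.

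A polynomial that vanishes on all Hermitian matrices is zero, so $\bar R(N)$ is attained at Hermitian $K,L$. Their entrywise conjugates give the same degree, because the protocol is real. The direct sum of the two is unitarily equivalent, together with $D$, to a real symmetric pair. Thus

$$2\bar R(N)\le R(2N)\le\bar R(2N),$$

and $R(2N)=2R(N)$ for all large powers of two.

The same argument applies to $R_+(N)$, the maximal number of nonzero roots. Evaluating at a generic real pair gives $\zeta_N=R(N)-R_+(N)$, so $\zeta_{2N}=2\zeta_N$ for large powers of two. For such $N$, a direct sum of two regular pairs is regular. Hence $p_{X\oplus Y}=p_Xp_Y$ for regular $X,Y$, and for all $X,Y$ by continuity. The excess is therefore additive. ∎

**Proof of Lemma 3:** The construction uses coverings, a standard device for anonymous networks [12]. Write $u=u_\tau$ and $v=v_\tau$.

*One cluster.* The squared entries of $v$ are positive rationals, say $v_k^2=n_k/n$ with integers $n_k$ summing to $n$. Partition $n$ indices into blocks of sizes $n_k$, and let the columns of $S$ be the normalized indicators of the blocks. Then $S'S=I$ and $Sv=\mathbf 1/\sqrt n$. Let $\tilde D,\tilde U$ be the diagonal matrices with $\tilde DS=SD$ and $\tilde US=SU$. Put

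$$\tilde L=\tfrac12I-S(\tfrac12I-L)S',\qquad W=\kappa^{-1}SU(\kappa I-K)US',\qquad \tilde K=\kappa(I-\tilde UW\tilde U).$$

Then $\tilde LS=SL$ and $\tilde KS=SK$. By positivity, $\tilde L$ is the Laplacian of a complete bidirectional graph with degrees below $\frac12$. The matrix $W$ is symmetric with positive entries, and

$$W\mathbf 1=\mathbf 1,\qquad W\tilde U\mathbf 1=0.$$

In particular, $I-W$ is also the Laplacian of a connected graph. The claims about semi-definiteness and kernels follow.

Since $u\perp v$, the signs of $\tilde U$ split the indices into equal halves. Each of the four corresponding blocks of $W$ is half of a doubly stochastic matrix. By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. So $W$ is a convex combination of permutation matrices $\Pi$ that preserve or exchange the halves, and for these $\tilde U\Pi\tilde U=\pm\Pi$. Hence

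$$\tilde K=\sum_h\omega_0(h)(I-h),$$

where $h$ ranges over the group of matrices $\pm\Pi$, and the weights $\omega_0\ge0$ sum to $\kappa$. Averaging with the transpose lets us assume $\omega_0(h)=\omega_0(h')$.

*Lifting.* Suppose we are given a Laplacian $\Lambda$, a diagonal 0/1 matrix $\Delta$, and weights $\omega(h)=\omega(h')\ge0$ on the matrices $\pm\Pi$ of the same size. Let $\Gamma$ be the group generated by the support of $\omega$. Create a cluster for each $g\in\Gamma$, with Laplacian $g\Lambda g'$ and with the diagonal of $g\Delta g'$ as its row of $A$. Join $g$ to $gh$ with weight $\omega(h)$. This cluster graph is connected and bidirectional, and $J_0=|\Gamma|^{-1/2}\operatorname{col}\{g:g\in\Gamma\}$ satisfies

$$\hat KJ_0=J_0\sum_h\omega(h)(I-h),\qquad \hat LJ_0=J_0\Lambda,\qquad \hat AJ_0=J_0\Delta.$$

Lifting $(\tilde L,\tilde D,\omega_0)$ and taking $J=J_0S$ proves (a).

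*Cycles.* Fix an even $\ell\ge4$ with $\cot(\pi/\ell)>\max_j\tan\Theta_j$. Let $Z$ be the cyclic shift of size $\ell$, and let $\eta$ be a unit vector with $Z\eta=e^{2\pi\mathrm i/\ell}\eta$. For $|a_2|<a_1$, the matrix $a_1(2I-Z-Z')+a_2(Z-Z')$ is a normal balanced Laplacian. Its eigenvalues are

$$2a_1(1-\cos\phi)+2\mathrm ia_2\sin\phi,\qquad \phi\in(2\pi/\ell)\mathbb Z.$$

For each nonzero $\mu$ in either sector, there is thus such a Laplacian $Z_\mu$ with $Z_\mu\eta=\mu\eta$. It has phase $|\arg\mu|$, connectivity $\operatorname{Re}\mu$, and entries $O(|\mu|)$.

*The agent layer.* Put $\tilde L_1=SL_1S'+a_0(I-SS')$, with $a_0>0$ fixed and so small that all entries are positive. This matrix is positive definite. Define

$$\Lambda=\tilde L\otimes I_\ell+\tilde L_1\otimes Z_\nu,\qquad \Delta=\tilde D\otimes I_\ell.$$

The row and column sums of $\Lambda$ vanish. The positive off-diagonal entries of the second term are $O(|\nu|)$ and occur only where the first term is negative. So for small $\nu$, the matrix $\Lambda$ is a strongly connected balanced Laplacian.

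Diagonalizing $Z_\nu$ turns $\Lambda$ into the direct sum of the matrices $\tilde L+\chi\tilde L_1$, where $\chi$ runs over the eigenvalues of $Z_\nu$. Hence its phase is at most $|\arg\nu|$. For small $\nu>0$, its connectivity lies between fixed positive multiples of $\nu$. Moreover,

$$\Lambda(S\otimes\eta)=(S\otimes\eta)(L+\nu L_1).$$

*The cluster layer.* For a signed permutation matrix $B$ of size $n$, replace its entries $1$ and $-1$ by $I_\ell$ and $Z^{\ell/2}$. This gives a permutation matrix $\Pi_B$ with $\Pi_B(y\otimes\eta)=By\otimes\eta$ and $\Pi_{B'}=\Pi_B'$. The matrices $I-B$ span all real $n\times n$ matrices. For real symmetric $E$, we can therefore write

$$SES'=\sum_B\omega_E(B)(I-B),$$

with real coefficients $\omega_E(B)=\omega_E(B')$ that are linear in $E$.

Let $\Gamma$ now be the group of all matrices $\pm\Pi$ of size $n\ell$, and let $\varepsilon>0$. Give every element the weight $\varepsilon/|\Gamma|$. Add $\omega_0(h)$ at each $h\otimes I_\ell$, and add $\omega_E(B)$ at each $\Pi_B$. If $E$ is small relative to $\varepsilon$, all weights are at least $\varepsilon/(2|\Gamma|)$, so the lifted cluster graph has connectivity at least $\varepsilon/2$. The elements of $\Gamma$ sum to zero. Thus the lifted network contains $(K+\varepsilon I+E,\ L+\nu L_1)$, through $J=J_0(S\otimes\eta)$.

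Finally, take the Cartesian product of the cluster graph with the graph of $Z_\mu$, repeating each cluster $\ell$ times, and tensor $J$ with $\eta$. The resulting network contains

$$\big(K+(\mu+\varepsilon)I+E,\ \ L+\nu L_1\big). \tag{16}$$

Its cluster graph has phase at most $|\arg\mu|$, and connectivity between $\min\{\varepsilon/2,\operatorname{Re}\mu\}$ and $\operatorname{Re}\mu$. For small parameters all degrees are at most 1. The matrix $A$ does not depend on the parameters.

The construction also works for all real symmetric matrices near $L_1$. Since $\nu\ne0$, a nonzero polynomial in a pair cannot vanish on (16) for a real open set of $(E,L_1)$. Arbitrarily small changes of $E$ and $L_1$ therefore make (16) regular. For general $\mu$, take $\varepsilon$ arbitrarily small. For $\mu>0$, use $\mu/2$ in place of both $\mu$ and $\varepsilon$, which gives $\mu/4\le\lambda_1\le\mu/2$. This proves (b). ∎

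**Proof of Lemma 4:** We use the Newton polyhedron of $P$. Let

$$\varphi(\alpha,\beta)=\min\{l+i\alpha+j\beta:\ s^l\mu^i\nu^j\text{ occurs in }P\}.$$

This function is concave, and it is affine on each cell of a finite polygonal subdivision of the plane. Put $M=e_1+e_2$, which is positive by the last condition of (8). By (8),

$$\varphi(0,0)=0,\qquad \varphi(M,0)\ge e_1,\qquad \varphi(0,M)\ge e_2,\qquad \varphi(M,M)<M.$$

Hence $\varphi(M,M)-\varphi(0,M)<\varphi(M,0)-\varphi(0,0)$. By continuity, there are $0<\beta_1<\beta_2$, with no edge lying on the lines $\beta=\beta_1$ or $\beta=\beta_2$, such that

$$\int_0^M\big[\partial_\alpha\varphi(\alpha,\beta_2)-\partial_\alpha\varphi(\alpha,\beta_1)\big]\,d\alpha<0.$$

The integrand is negative on some interval. Choose $\alpha>0$ in that interval so that the segment from $(\alpha,\beta_1)$ to $(\alpha,\beta_2)$ ends in open cells and meets no vertex and no vertical edge. Moving up the segment, $\partial_\alpha\varphi$ drops across some edge. By concavity $\partial_\beta\varphi$ also drops there, and strictly, since the edge is not vertical. Let $(\alpha,\beta)$ be the crossing point.

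Every affine function that attains the minimum at this point agrees with $\varphi$ along the edge. So the corresponding exponents $(l,i,j)$ lie on one line. Because both derivatives drop, the primitive integer direction of this line can be written as $(-k,k_1,k_2)$ with $k_1,k_2\ge1$. Also $k=k_1\alpha+k_2\beta>0$. It follows that, locally uniformly in $s$,

$$\epsilon^{-\varphi(\alpha,\beta)}P(\epsilon s,\epsilon^\alpha\mu_0,\epsilon^\beta\nu_0)\ \longrightarrow\ s^l\mu_0^i\nu_0^j\,f\big(s^k\mu_0^{-k_1}\nu_0^{-k_2}\big)$$

for some exponents $l,i,j$ and a polynomial $f$ with at least two terms. Let $\gamma$ be a nonzero root of $f$. Each solution $s_0$ of (9) is a zero of the limit, and Hurwitz's theorem gives the required root. ∎

**Proof of Lemma 5:** Put $\lambda=\min\{\lambda_1,\lambda_2\}$. An eigenvector for $s\ne0$ satisfies

$$sx+\hat A'r+\hat Kx+y=0,\qquad sy=\hat Kx,\qquad sw=\hat Lr,\qquad r=\hat Ax-w. \tag{17}$$

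Let $\alpha=x'\hat Kx$ and $\beta=|sx|^2+r'\hat Lr$. Both are nonnegative. Their sum is positive, since otherwise $x$, $y$ and $w$ would all vanish. Note that $\beta=\bar s(sx'x+w'r)$. Premultiplying the first equation of (17) by $|s|^2x'$ gives

$$s\beta+\bar s\alpha=-|s|^2(\alpha+|r|^2). \tag{18}$$

Premultiplying it by $\xi'$, for any $\xi\in\ker\hat K$, gives

$$s\xi'x+(\hat A\xi)'r=0. \tag{19}$$

Split $(x,w)$ as in (3). By (2),

$$\psi^2:=|sx|^2+|r^\perp|^2+|x^\perp|^2\le(\alpha+\beta)/\lambda.$$

We have $r=\hat A\tilde x-\tilde w$, and $\tilde x-x^\perp$ is the projection of $\tilde x$ on $\ker\hat K$. Using this projection in (19) yields

$$|r|^2=-s(\tilde x-x^\perp)'x-\tilde w'r^\perp+(\hat Ax^\perp)'r\le\delta\psi+\|\hat A\|\,\psi|r|.$$

Also $\delta\le(\psi+|r|)/\sigma$ by (3). These two inequalities imply

$$\max\{|r|^2,\delta^2\}\le C\psi^2\le C(\alpha+\beta)/\lambda, \tag{20}$$

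where $C\ge1$ depends only on $\sigma$ and $\|\hat A\|$.

If $s$ is real, (18) and (20) give

$$-s=\frac{\alpha+\beta}{\alpha+|r|^2}\ge\frac{\lambda}{2C}.$$

If $s$ is not real, the imaginary part of (18) gives $\alpha=\beta$. Taking $\xi=x_0$ in (19) shows that $\beta=\bar s(s\tilde x'x+\tilde w'r)$, so $\beta^2\le|s|^2\delta^2(\beta+|r|^2)$. The real part of (18), together with (20), now gives

$$-\operatorname{Re}s=\frac{|s|^2(\beta+|r|^2)}{2\beta}\ge\frac{\beta}{2\delta^2}\ge\frac{\lambda}{4C}.$$

So $c_A=1/(4C)$ serves in both cases.

An element of $\ker\tilde Q$ has $\hat Kx=0$, $\hat Lr=0$ and $\hat A'r=-y$. Since it lies in $\mathcal V$, we get $|r|^2=-x'y-w'r=0$, and hence $\hat Ax=w$. Suppose this element also equals $\tilde Q(x_1,y_1,w_1)$, and put $r_1=\hat Ax_1-w_1$. Then $w=\hat Lr_1$ and $x=-\hat A'r_1-\hat Kx_1-y_1$. Premultiplying by $x'$ gives $|x|^2=-r_1'\hat Lr_1\le0$. Thus $x=0$, and so $w=0$ and $y=0$. The eigenvalue $0$ is non-defective. ∎
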